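# Sharp Thresholds and Rates for Domain-Free Selective Augmentation under Patchwise Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Splicing together training examples that share a label can improve out-of-distribution accuracy, even when no domain labels are used. We give guarantees for this form of selective augmentation (LISA) that hold for every model class of finite VC dimension $V$. In our model, an input has content, whose class-conditional law is fixed, and $L$ nuisance patches, each with one of finitely many styles. Styles may depend on the label and on each other, provided that each has conditional probability at least $\alpha$ in training and $\beta$ at test time. We splice $k$ examples patch by patch and charge the loss on the worst splice.

For two styles, if $(1-\alpha)^k\le\beta$, the test error is at most four times this loss plus $\tilde O(kV/n)$, with no dependence on $L$. If the inequality fails, zero loss is compatible with error near one until the sample size $n$ is exponential in $L$. When the inequality holds and the data come from only $D$ domains, the additional error is $\tilde O((V/D)^\gamma)$. We determine the supremum of the valid exponents $\gamma$. It is at least $k$, whereas without mixing it is at most one. For i.i.d. styles and test domains drawn like the training domains, we also determine the exponents for random masks and for nested boxes.

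## 1 Introduction

A deployed classifier often meets data unlike its training set. Under a *subpopulation shift*, combinations of attributes that were rare in training become common. Under a *domain shift*, the test data come from sources that were never observed. A pathology model, for instance, sees many local artifacts of staining and scanning. Each may be weakly associated with the diagnosis, and together they can predict it almost perfectly, until the model is moved to another hospital.

Yao et al. (2022) proposed LISA, which addresses both kinds of shift by mixing selected pairs of examples. Its appeal is that it places no restriction on the model. Their theory, however, covers least squares on a Gaussian mixture with two labeled training domains. On three benchmarks they obtained their best results by ignoring domain labels and applying CutMix (Yun et al., 2019) within each class, and they left a guarantee for this domain-free variant open. Teney et al. (2023) later attributed much of the benefit of selective mixing to implicit resampling. They also noted that pairing by label alone does no resampling. This leaves a basic question: which shifts can the mixing itself protect an arbitrary model against?

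We answer this question for shifts that act on the styles of patches. Reweighting requires the training and test laws to overlap as distributions of whole inputs, and such overlap can vanish exponentially in the number of patches. We show that splicing needs overlap only one patch at a time, even when the patches are dependent.

Our **primary contributions** are the following.

1. For finitely many styles with conditional probabilities bounded below, we find the exact number of parents at which the worst-mask loss controls the test error. It then does so at the in-distribution rate, up to a factor $k$, for every VC class (Theorem 1).
2. Under the same condition, with content independent of the domain, we find the sharp exponent of the error in the number of training domains (Theorem 2).
3. For i.i.d. styles with the same law in training and testing, we find the sharp exponents for two cheaper losses (Theorem 3).
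4. We prove the matching lower bounds, and an exponential separation from reweighting and same-label linear mixup for linear classifiers trained by gradient descent (Theorem 4).

The masks we analyze differ from the random boxes in the experiments of Yao et al. The difference matters: when spurious correlations reverse, Theorem 4 shows that even exponentially many randomly sampled masks can fail.

## 2 Preliminaries

Labels are $y\in\{\pm1\}$. We fix one class, and all distributions below may depend on it. Applying a bound to both classes controls the worst-class error.

An input is $x=(x_0,x_1,\dots,x_L)$. Each patch takes values in a finite set, whose size appears in none of our bounds. The patch $x_0$ is the *content*. Each other patch has a latent *style* $s_j\in[q]$, where $q\ge2$. Given $(x_0,s)$, these patches are drawn independently from arbitrary laws $W_j(\cdot\mid s_j)$. The case $x_j=s_j$ is allowed.

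A law of $(x_0,s)$ is **$\alpha$-diverse**, for $0<\alpha\le1/q$, if
$$\Pr(s_j=u\mid x_0,s_1,\dots,s_{j-1})\ge\alpha\qquad\text{for all }j\text{ and }u\in[q].$$
This is the condition of Santha and Vazirani (1986). It permits dependence of any range. The training law $P$ is $\alpha$-diverse, the test law $Q$ is $\beta$-diverse, and both give $x_0$ the same marginal. We write $Q_X$ for the law of a test input and $E_Q(h)=Q_X\{x:h(x)\neq y\}$ for the test error.

In **subpopulation shifts**, the $n$ training examples of the class are i.i.d., each with its own $(x_0,s)\sim P$.

In **domain shifts**, a domain is a style vector, and content is independent of style. We draw $D$ domains i.i.d. from $P$ and then $m$ independent examples of the class from each, so that $n=Dm$. The test domain is drawn from $Q$.

The model class $\mathcal H$ has VC dimension at most $V$, with $V\ge1$. For $\delta\in(0,1)$, put
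$$\Lambda=V\log(2n)+\log(1/\delta).$$

## 3 Domain-Free Selective Augmentation

Let $2\le k\le n$. Draw a uniformly random tuple $\mathbf x=(x^1,\dots,x^k)$ of distinct training examples of the class, called the *parents*. A *mask* $M:\{0,\dots,L\}\to[k]$ produces the *child* $\mathbf x_M$, whose patch $j$ is $x^{M(j)}_j$. The child keeps the label $y$. Neither styles nor domain labels are used. We consider three losses.

**Worst mask.** Our main loss is
$$\hat R_{\max}(h)=\mathbb E_{\mathbf x}\max_M \mathbf 1\{h(\mathbf x_M)\ne y\}.$$
For a score that is a sum over patches, the worst mask takes each patch from the parent that contributes least to the margin.

**Random mask.** The loss $\hat R_{\rm avg}$ replaces the maximum by the average over all masks. It vanishes exactly when $\hat R_{\max}$ does.

**Single cut.** For $k=2$, the loss $\hat R_{\rm cut}$ maximizes over only $L+1$ masks, which take patches $0,\dots,j$ from the first parent and the rest from the second. If the patches are the rings between nested boxes, these are ordinary CutMix boxes.

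For a predictor that reads only $x_0$, each loss is at most $k$ times its training error. So the losses can be made small whenever $\mathcal H$ contains an accurate invariant predictor.

Cutting the input more finely can only increase $\hat R_{\max}$. Theorems 1 and 2 therefore also hold for pixel-level masks, when the patch boundaries are unknown. In that case they are useful if some predictor classifies the finer splices correctly.

## 4 Theoretical Analysis

The worst-mask results are governed by one number:
$$\eta=\max_{1\le r<q}\frac{\log\big(1-(1-r\alpha)^k\big)}{\log\big(1-(q-r)\beta\big)}.\tag{1}$$
For a set of $r$ styles, it compares the least probability that some parent supplies one of them with the greatest probability that the test law asks for one. When $q=2$, the condition $\eta\le1$ reads $(1-\alpha)^k\le\beta$.

**Theorem 1 (Error with subpopulation shifts).** *Suppose $\eta\le1$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
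$$E_Q(h)\le4\hat R_{\max}(h)+C\,\frac{k\Lambda}{n},$$
*where $C$ is an absolute constant.*

The bound contains no divergence between $P$ and $Q$, although their total variation distance may be $1-e^{-\Omega(L)}$. For two styles with $\alpha=\beta$, two parents suffice when $\alpha\ge(3-\sqrt5)/2\approx0.382$. If independent binary nuisances agree with the label 80% of the time in training and 10% of the time in testing, eleven parents suffice, however many nuisances there are.

For domain shifts, say that a loss $\hat R$ *has exponent $\gamma$ with constant $C$* if, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$E_Q(h)\le C\Big[\hat R(h)+\frac{\Lambda}{n}+\Big(\frac{\Lambda}{D}\Big)^{\gamma}\Big].\tag{2}$$

**Theorem 2 (Error with domain shifts).** *Suppose $\eta\le1$. For every $1\le\gamma<k/\eta$, the loss $\hat R_{\max}$ has exponent $\gamma$, with a constant depending only on $q,\alpha,\beta,k,\gamma$.*

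Thus a predictor with zero loss reaches error $\epsilon$ from $\tilde O(V/\epsilon)$ examples spread over only $\tilde O(V\epsilon^{-1/\gamma})$ domains. Splicing rules out failures on kinds of domains that are far too rare to appear in training.

For finite $\mathcal H$, both theorems hold for all admissible $Q$ at once, with $\Lambda=\log(2n|\mathcal H|/\delta)$. To see this, apply them to each singleton $\{h\}$ and its worst $Q$, and take a union bound. In this sense, fitting all splices enforces invariance.

Next we consider the cheaper losses. Write $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. For a positive distribution $\pi$ on $[q]$ and i.i.d. $\xi^1,\dots,\xi^k\sim\pi$, define
$$\kappa=\sup_{f\ge0\text{ nonconstant}}\frac{\operatorname{Ent}\big(\frac1k\sum_a f(\xi^a)\big)}{\operatorname{Ent}f(\xi^1)}\le1.$$

**Theorem 3 (Cheaper losses with independent styles).** *Consider domain shifts in which the styles are i.i.d. with law $\pi$ under both $P$ and $Q$.*

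*(a) The loss $\hat R_{\rm avg}$ has every exponent $1\le\gamma<k/\kappa$, with a constant depending only on $\pi,k,\gamma$. For two equally likely styles, $k/\kappa=k^2$.*

*(b) The loss $\hat R_{\rm cut}$ has exponent $2$, with a constant depending only on $\pi$.*

Most of our lower bounds use the *shortcut model*. Here the styles are i.i.d., the content is $x_0=y$, and a nonempty set $B\subsetneq[q]$ is fixed. We set $x_j=-y$ if $s_j\in B$ and $x_j=y$ otherwise. Both classes use the same style laws. The invariant predictor $x_0$ has zero loss and zero error.

**Theorem 4 (Sharpness).** *In (a) and (c), $L$ is sufficiently large and $c>0$ depends only on $q,\alpha,\beta,k$.*

*(a) If $\eta>1$, there are a shortcut model with $\alpha$-diverse $P$ and $\beta$-diverse $Q$, and a linear classifier $h$ with $E_Q(h)\ge1-e^{-cL}$, with the following property. Given at most $e^{cL}$ examples, or at most $e^{cL}$ domains, $\hat R_{\max}(h)=0$ with probability at least $1-e^{-cL}$.*

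*(b) Theorems 2, 3(a) and 3(b) are false for every exponent larger than $k/\eta$, $k/\kappa$ and $2$, respectively, even when $V=1$. The unmixed training error has no exponent larger than $1$ with a constant independent of $L$, even in the setting of Theorem 3.*

*(c) Take the shortcut model with $q=2$, $P(s_j\in B)=\alpha<1/2$ and $Q(s_j\notin B)=\beta<1/2$. Take at most $e^{cL}$ training points $(x^i,y^i)$. These may include children whose parents and masks were chosen independently of the styles. With probability at least $1-e^{-cL}$, for every nonzero nonnegative combination $\vartheta$ of the vectors $y^ix^i$, the classifier $\operatorname{sign}\langle\vartheta,x\rangle$ has test error at least $1-e^{-cL}$.*

Part (c) covers gradient descent from zero on the logistic loss, with any nonnegative example weights, any resampling, any same-label linear mixup and any stopping time. In the same model, if $(1-\alpha)^k\le\beta$, every linear classifier with zero worst-mask loss has error $\tilde O(kL/n)$ by Theorem 1. For fixed $k$, such a classifier can be found by a linear program of polynomial size.

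The table gives the critical exponents for independent, equally likely binary styles and two parents.

| Loss | Critical exponent of $1/D$ |
|---|---|
| No mixing | at most $1$ |
| Single cut | $2$ |
| Random mask | $4$ |
| Worst mask | $2/\log_2(4/3)\approx4.82$ |

All proofs are in Appendix A.

## 5 Related Work and Discussion

**Selective Augmentation.** The closest works are Yao et al. (2022) and Teney et al. (2023). Welfert et al. (2024) show that intra-label mixup, upweighting and downsampling have equal population worst-group error for least squares in a Gaussian model with an orthogonality condition. Oh and Yun (2024) prove that CutMix helps a two-layer network learn rare features in distribution. Gao et al. (2023) reduce the number of domains needed in linear regression, using augmentations that know which features are spurious. Pitis et al. (2020) recombine independent factors in reinforcement learning. Our guarantees apply to all VC classes and use no knowledge of which patches are spurious.

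**Generalization to New Domains.** Dwork et al. (2025) characterize the number of domains needed when domains have no assumed structure. Their rate is $1/D$ up to logarithms, and our faster rates rely on the patch model. Aaronson et al. (2026) obtain out-of-distribution guarantees for sparse hypotheses when the training and test laws agree on the features used. We allow hypotheses that read every shifted patch.

**Probabilistic Tools.** The condition $\eta\le1$ has the form of Border's (1991) condition for selecting among $k$ independent draws. Talagrand (1995) studies points whose coordinates are covered by several members of a set in a product space. Our greedy splice follows the martingale idea behind online tampering attacks (Austrin et al., 2014). Lemma 2 is a form of the link between entropy contraction and hypercontractivity due to Ahlswede and Gács (1976), and we include a proof for completeness.

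## 6 Conclusion

In a patch model with finitely many styles, domain-free intra-label splicing gives out-of-distribution guarantees for every VC class. We have located the threshold in the number of parents and the exponent in the number of domains.

The results have limits. The bounds are multiplicative in the loss, so they are informative when splices can be classified well. The domain bounds need $D$ larger than $V$, and we do not claim that their dependence on $V$ is optimal. Finding the worst mask may be hard for a deep network. Efficient mask search and continuous styles remain open.

## References

- Aaronson, S., Lee, L. L., Li, J. Sparsity and out-of-distribution generalization. arXiv:2603.07388, 2026.
- Ahlswede, R., Gács, P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- Austrin, P., Chung, K.-M., Mahmoody, M., Pass, R., Seth, K. On the impossibility of cryptography with tamperable randomness. *CRYPTO*, 2014.
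- Border, K. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 1991.
- Boucheron, S., Bousquet, O., Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- Dwork, C., Hu, L., Shao, H. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.
- Gao, I., Sagawa, S., Koh, P. W., Hashimoto, T., Liang, P. Out-of-domain robustness via targeted augmentations. *ICML*, 2023.
- Han, T. S. Nonnegative entropy measures of multivariate symmetric correlations. *Inform. Control*, 1978.
- Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- Oh, J., Yun, C. Provable benefit of Cutout and CutMix for feature learning. *NeurIPS*, 2024.
- Pitis, S., Creager, E., Garg, A. Counterfactual data augmentation using locally factored dynamics. *NeurIPS*, 2020.
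- Santha, M., Vazirani, U. Generating quasi-random sequences from semi-random sources. *JCSS*, 1986.
- Strassen, V. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- Teney, D., Wang, J., Abbasnejad, E. Selective mixup helps with distribution shifts, but not (only) because of mixup. arXiv:2305.16817, 2023.
- Welfert, M., Stromberg, N., Sankar, L. Theoretical guarantees of data augmented last layer retraining methods. arXiv:2405.05934, 2024.
- Yao, H., Wang, Y., Li, S., Zhang, L., Liang, W., Zou, J., Finn, C. Improving out-of-distribution robustness via selective augmentation. *ICML*, 2022.
- Yun, S., Han, D., Oh, S. J., Chun, S., Choe, J., Yoo, Y. CutMix: regularization strategy to train strong classifiers with localizable features. *ICCV*, 2019.

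## A Proofs of Theorems 1–4

**Outline of the proof.** Given a set on which a predictor errs, we steer a child toward it one patch at a time. This proves Theorem 1. The steering also defines a weight on tuples of parents. We show that no subset of the parents carries more than its share of this weight, so that $D$ domains act like roughly $D^k$ separate attempts. A coupling argument then passes from one error set to a VC class.

We use four standard facts. In the first two, $\mathcal A$ is a family of sets of VC dimension at most $V$ and $\nu$ is a distribution.

- **(F1)** (Vapnik–Chervonenkis; see Boucheron et al., 2005, Section 5.) Let $\hat\nu$ be the empirical law of $N$ i.i.d. draws from $\nu$. With probability at least $1-e^{-t}$, all $A\in\mathcal A$ satisfy $\nu(A)\le2\hat\nu(A)+C(V\log(2N)+t)/N$, with $C$ absolute.
- **(F2)** (Haussler, 1995.) A subfamily of $\mathcal A$ with pairwise distances $\nu(A\triangle A')>\epsilon$ has at most $e(V+1)(2e/\epsilon)^V$ members.
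- **(F3)** (Hall's theorem with deficiency; Strassen, 1965.) Let $\mathsf R$ be a random subset of a finite set. If $\nu(A)\le\Pr(\mathsf R\cap A\ne\emptyset)+\rho$ for every subset $A$, then $\mathsf R$ can be coupled with $X\sim\nu$ so that $\Pr(X\notin\mathsf R)\le\rho$.
- **(F4)** (Han, 1978.) If $F\ge0$ is a symmetric function of i.i.d. finite variables $\xi^1,\dots,\xi^k$, then $\operatorname{Ent}\mathbb E[F\mid\xi^T]\le\frac{|T|}{k}\operatorname{Ent}F$ for every $T\subseteq[k]$.

### A.1 The greedy splice

Consider $k$ independent $\alpha$-diverse style vectors $s^1,\dots,s^k$. We generate them from i.i.d. *seeds* $\xi^a_j\in[q]\cup\{*\}$, where each $u\in[q]$ has probability $\alpha$. If $\xi^a_j\neq*$, set $s^a_j=\xi^a_j$. Otherwise draw $s^a_j$ with probabilities
$$\frac{\Pr(s_j^a=u\mid s^a_{<j})-\alpha}{1-q\alpha}.$$

Let $Z^a=(\xi^a_j,s^a_j)_{j\le L}$. Let $\mathcal F_j$ be generated by the first $j$ coordinates of all the $Z^a$, and call $\xi_j=(\xi_j^1,\dots,\xi_j^k)$ the $j$th *column*.

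A *symmetric weight* is a product $w=\omega_1\cdots\omega_L$ in which, given $\mathcal F_{j-1}$, the factor $\omega_j$ is a nonnegative symmetric function of $\xi_j$ with mean one. In particular $\mathbb Ew=1$.

**Lemma 1.** *Let $\eta\le1$, let $Q$ be a $\beta$-diverse law on $[q]^L$, and let $g:[q]^L\to[0,1]$ have mean $\mu=\mathbb E_Qg>0$. There are a symmetric weight $w$ and a vector $\sigma$, determined by $s^1,\dots,s^k$, such that $\sigma_j\in\{s^1_j,\dots,s^k_j\}$ for all $j$ and*
$$w\le\big(g(\sigma)/\mu\big)^\eta.$$

*Proof.* Suppose $\sigma_{<j}$ has been chosen. Put
$$v(u)=\mathbb E_Q[g\mid s_{<j}=\sigma_{<j},\,s_j=u],\qquad v(*)=\min_{u\in[q]}v(u),\qquad \bar v=\max_a v(\xi^a_j).$$
Choose $\sigma_j$ among the parents' styles to maximize $v$, and set $v_j=v(\sigma_j)$ and $v_0=\mu$. Then $v_j\ge\bar v$ and $v_L=g(\sigma)$. Also $v_{j-1}=\mathbb E_{Q_j}v$, where $Q_j$ is the law of $s_j$ under $Q$ given $s_{<j}=\sigma_{<j}$.

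For $t\ge0$, let $B_t=\{u\in[q]:v(u)^\eta>t\}$. If $B_t$ has $r$ elements with $1\le r<q$, then (1) gives
$$\Pr(\bar v^\eta>t\mid\mathcal F_{j-1})=1-(1-r\alpha)^k\ge\big(1-(q-r)\beta\big)^\eta\ge Q_j(B_t)^\eta.$$
If $B_t$ is empty or equals $[q]$, the two ends of this display are equal. Minkowski's inequality in $L^{1/\eta}(Q_j)$ now gives
$$v_{j-1}^\eta=\Big\|\int_0^\infty\mathbf 1_{B_t}\,dt\Big\|_{1/\eta}\le\int_0^\infty Q_j(B_t)^\eta\,dt\le\mathbb E[\bar v^\eta\mid\mathcal F_{j-1}].$$

When $v_{j-1}>0$, set $\omega_j=\bar v^\eta/\mathbb E[\bar v^\eta\mid\mathcal F_{j-1}]$. This is at most $(v_j/v_{j-1})^\eta$. When $v_{j-1}=0$, an earlier factor already vanishes, and we set $\omega_j=1$. Multiplying the bounds proves the lemma. ∎

### A.2 Subpopulation shifts: Proof of Theorem 1

Fix a set $A$ of inputs. Let $g_c(s)$ be the probability that an input with content $c$ and styles $s$ lies in $A$.

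Draw $k$ independent training examples and condition on their contents. Their style vectors are then independent and $\alpha$-diverse. Let $c$ be the first content, and apply Lemma 1 to $g_c$ and $Q(\cdot\mid c)$. By Jensen's inequality, $1=\mathbb Ew\le(\mathbb Eg_c(\sigma)/\mu)^\eta$. Hence $\mathbb Eg_c(\sigma)\ge\mu$, which holds trivially when $\mu=0$.

Form the child with content $c$ and styles $\sigma$. Its mask depends only on contents and styles, so it lies in $A$ with conditional probability $g_c(\sigma)$. Since $c$ has the same law under $P$ and $Q$, averaging over the contents gives
$$\Pr(\text{some child lies in }A)\ge Q_X(A).$$
By (F3) with $\rho=0$, one can select a child of the tuple whose law is exactly $Q_X$.

Shuffle the training set and form $N=\lfloor n/k\rfloor$ disjoint tuples. Their selected children are i.i.d. with law $Q_X$. Let $F(h)$ be the fraction of these tuples that have a misclassified child. By (F1), with probability at least $1-\delta/2$,
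$$E_Q(h)\le2F(h)+C\Lambda/N\quad\text{for all }h\in\mathcal H.\tag{3}$$

Suppose the data admit an $h$ with $E_Q(h)>4\hat R_{\max}(h)+C\Lambda/N$. Given the data, $F(h)$ has mean $\hat R_{\max}(h)$. By Markov's inequality, $F(h)\le2\hat R_{\max}(h)$ with conditional probability at least $1/2$, and then (3) fails. So such data have probability at most $\delta$. Finally, $N\ge n/(2k)$. ∎

### A.3 Sharing the weight among the parents

**Lemma 2.** *Let $U,U'$ be finite random variables such that $\operatorname{Ent}\mathbb E[f(U)\mid U']\le\theta_0\operatorname{Ent}f(U)$ for all $f\ge0$. For each $\theta\in(\theta_0,1)$ there is $\lambda\in(0,1)$ such that*
$$\mathbb E\big[f(U)^{1-\theta\lambda}f'(U')^\lambda\big]\le1$$
*whenever $f(U)$ and $f'(U')$ are nonnegative with mean one.*

*Proof.* Put $p=1/(1-\theta\lambda)$ and $p'=1/(1-\lambda)$, so that $1<p<p'$. By Hölder's inequality, it suffices to show $\|F'\|_{p'}\le\|F\|_p$ for every $F=F(U)\ge0$, where $F'=\mathbb E[F\mid U']$. Scale so that $\mathbb EF=1$. Then $F$ and $F'$ take values in a bounded interval $[0,z_0]$ that does not depend on $F$.

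For $c\in[1,2]$, define
$$\phi_c(z)=(z-1)^2\int_0^1(1-t)\big(1+t(z-1)\big)^{c-2}\,dt.$$
By Taylor's formula, $\phi_1(z)=z\log z-z+1$ and $c(c-1)\phi_c(z)=z^c-1-c(z-1)$. The integrand is at most one, so the integral is continuous and positive on $[1,2]\times[0,z_0]$. Hence $\phi_c=(1+o(1))\phi_1$ uniformly on $[0,z_0]$ as $c\to1$.

The hypothesis therefore gives $\mathbb E\phi_{p'}(F')\le(\theta_0+o(1))\,\mathbb E\phi_p(F)$ as $\lambda\to0$, uniformly in $F$. Since $(p-1)/(p'-1)\to\theta>\theta_0$, for small $\lambda$ we obtain
$$\begin{aligned}\|F'\|_{p'}^{p'}&=1+p'(p'-1)\mathbb E\phi_{p'}(F')\le1+p'(p-1)\mathbb E\phi_p(F)\\&\le\big(1+p(p-1)\mathbb E\phi_p(F)\big)^{p'/p}=\|F\|_p^{p'}.\qquad∎\end{aligned}$$

The next lemma applies to the seeds of Section A.1. It also applies when the styles are i.i.d. and serve as their own seeds.

**Lemma 3.** *Let $w$ be a symmetric weight, and suppose $\mathbb E[w\mathbf 1\{w>J\}]\le1/8$ for some $J\ge1$. For each $\zeta\in(0,1/k)$ there is an event $G\subseteq\{w\ge1/8\}$ such that $w'=w\mathbf 1_G$ satisfies*
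$$\mathbb Ew'\ge\tfrac12,\qquad \mathbb E[w'\mid Z^T]\le KJ^{|T|(1/k+\zeta)}\quad\text{for all nonempty }T\subseteq[k].$$
*Here $K$ depends only on $k$, $\zeta$ and the law of one seed.*

*Proof.* Fix a nonempty proper subset $T$. Put $\theta=\theta_T=|T|/k+\zeta<1$ and $w_T=\mathbb E[w\mid Z^T]$. Write $w_T=\rho_1\cdots\rho_L$, where the $\rho_j$ are the successive ratios of the martingale $\mathbb E[w_T\mid Z^T_{\le j}]$, with $0/0=1$.

Condition on $\mathcal F_{j-1}$. Because the parents are independent, $\bar\rho_j=\mathbb E[\rho_j\mid\mathcal F_{j-1},\xi_j]$ is a function of $\xi_j^T$ with mean one. Apply Lemma 2 with $U$ the multiset of entries of $\xi_j$ and $U'=\xi^T_j$. Its hypothesis holds with $\theta_0=|T|/k$ by (F4). Together with Jensen's inequality, this gives
$$\mathbb E[\omega_j^{1-\theta\lambda}\rho_j^\lambda\mid\mathcal F_{j-1}]\le\mathbb E[\omega_j^{1-\theta\lambda}\bar\rho_j^\lambda\mid\mathcal F_{j-1}]\le1.$$
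The number $\lambda$ is the same for every $j$ and every past. Multiplying over $j$ yields $\mathbb E[w^{1-\theta\lambda}w_T^\lambda]\le1$.

On the event $\{w\le J,\ w_T>KJ^\theta\}$ we have $w\le K^{-\lambda}w^{1-\theta\lambda}w_T^\lambda$. So this event contributes at most $K^{-\lambda}$ to $\mathbb Ew$. Choose $K\ge1$ so that these contributions, summed over $T$, are at most $1/4$.

Let $G$ be the event that $1/8\le w\le J$ and that $w_T\le KJ^{\theta_T}$ for all nonempty proper $T$. Then $\mathbb Ew'\ge1-\frac18-\frac18-\frac14=\frac12$. For proper $T$,
$$\mathbb E[w'\mid Z^T]\le w_T\mathbf 1\{w_T\le KJ^{\theta_T}\}\le KJ^{|T|(1/k+\zeta)}.$$
For $T=[k]$, use $w'\le J$. ∎

### A.4 Finite sample analysis

Fix one of the three losses $\hat R$. For $g:[q]^L\to[0,1]$, let $\Gamma g(s^1,\dots,s^k)$ be the maximum, or the average, of $g$ over the corresponding splices of the style vectors. Let $Z^1,\dots,Z^k$ be independent training domains together with their seeds.

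**Proposition 4.** *Let $\gamma,K\ge1$. Suppose that for each $g$ with $\mu=\mathbb E_Qg>0$ there is $w=w(Z^1,\dots,Z^k)\ge0$ with*
$$\mathbb Ew\ge\tfrac12,\qquad \mu w\le K\,\Gamma g,\qquad \mathbb E[w\mid Z^T]\le K\mu^{-|T|/\gamma}\ \ \text{for all }T\neq\emptyset.\tag{4}$$
*Then $\hat R$ has exponent $\gamma$, with a constant depending only on $K,k,\gamma$.*

*Proof.* We will choose a large constant $C_1$ and then a larger constant $C_2$. Put $\epsilon_0=C_2\big(\Lambda/n+(\Lambda/D)^\gamma\big)$, fix $\epsilon\in[\epsilon_0,1]$, and set
$$b=\Big\lceil C_1\max\Big\{\epsilon^{-1/\gamma},\frac1{m\epsilon}\Big\}\Big\rceil,\qquad N_0=\Big\lceil\frac{C_1}{\epsilon}\Big\rceil,\qquad N=\Big\lfloor\frac D{kb}\Big\rfloor.$$
We have $D/(kb)\ge C_2^{1/\gamma}\Lambda/(2kC_1)$. So $N/\Lambda$ can be made as large as we wish by the choice of $C_2$. In particular we may assume $D\ge k^2$ and $\epsilon\ge1/n$.

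Shuffle the domains and form $N$ disjoint *batches*, each consisting of $k$ *pools* of $b$ domains. In each batch, draw $N_0$ independent tuples, taking parent $a$ uniformly from the examples of pool $a$. Let $\mathsf R$ be the set of their children. For a maximum loss we include all allowed children, and for the average loss one random child per tuple. The resulting sets $\mathsf R_1,\dots,\mathsf R_N$ are i.i.d.

*Step 1: each fixed set $A$ with $Q_X(A)\ge\epsilon$ meets $\mathsf R$ with probability at least $7/8$.*

Let $g(s)$ be the probability of $A$ in domain $s$, so that $\mu=Q_X(A)$. Let $\bar w$ be the average of $w$ over the $b^k$ choices of one domain from each pool. Two choices that agree exactly on $T\ne\emptyset$ have covariance at most
$$\mathbb E\big[\mathbb E[w\mid Z^T]^2\big]\le K\mu^{-|T|/\gamma}\,\mathbb Ew.$$
Such pairs form at most a $b^{-|T|}$ fraction of all pairs. Hence $\operatorname{Var}\bar w\le2^kK\,\mathbb Ew/C_1$. By Chebyshev's inequality, $\bar w\ge1/4$ except with probability at most $2^{k+3}K/C_1$.

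For a tuple of examples, let $\psi$ be the maximum, or the average, of $\mathbf 1_A$ over its children. Let $Y$ be the average of $\psi$ over all $(bm)^k$ choices of one example from each pool, and let $\bar Y$ be the mean of $Y$ given the domains. For a fixed mask, the child is distributed as an example from the spliced style vector. So the conditional mean of $\psi$ is at least $\Gamma g$, and $\bar Y\ge\mu\bar w/K$.

Index each pool's examples by $\mathbb Z_{bm}$. For fixed shifts $t_2,\dots,t_k$, the $bm$ tuples $(i,i+t_2,\dots,i+t_k)$ are independent given the domains. Averaging over the shifts and using convexity of the variance, we get $\operatorname{Var}(Y\mid\text{domains})\le\bar Y/(bm)$. So when $\bar w\ge1/4$, we have $Y\ge\epsilon/(8K)$ except with conditional probability at most $16K/C_1$.

In that case, all $N_0$ drawn tuples miss $A$ with probability at most $e^{-C_1/(8K)}$. Choose $C_1$ so that the three failure probabilities sum to at most $1/8$.

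*Step 2: with high probability, every large error set meets at least $N/8$ of the sets $\mathsf R_i$.*

Let $\mathcal A$ consist of the error sets $\{h\ne y\}$, $h\in\mathcal H$, of $Q_X$-measure at least $8\epsilon$. Let $\mathcal A_0$ be a maximal subfamily with pairwise distances greater than $\epsilon$. By (F2), $\log|\mathcal A_0|=O(\Lambda)$.

Fix $A_0\in\mathcal A_0$ and put $\nu=Q_X(\cdot\mid A_0)$. Any set with $\nu$-measure above $1/8$ has $Q_X$-measure at least $\epsilon$. So Step 1 verifies the hypothesis of (F3) with $\rho=1/8$. We obtain i.i.d. pairs $(\mathsf R_i,X_i)$ with $X_i\sim\nu$ and $\Pr(X_i\notin\mathsf R_i)\le1/8$.

Let $t=C_3\Lambda$, where $C_3$ is a large absolute constant, and take $C_2$ large in terms of $C_3$. By Hoeffding's inequality and (F1), the following both hold except with probability $2e^{-t}$:

- At most $N/4$ indices have $X_i\notin\mathsf R_i$.
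- Every $A\in\mathcal A$ with $\nu(A)\ge7/8$ contains $X_i$ for at least $3N/8$ indices.

Every $A\in\mathcal A$ is within distance $\epsilon$ of some $A_0\in\mathcal A_0$, and then $Q_X(A\mid A_0)\ge7/8$. Hence all $A\in\mathcal A$ meet at least $N/8$ of the $\mathsf R_i$, except with probability
$$2|\mathcal A_0|e^{-t}\le\delta':=\frac{\delta}{2\log_2(2n)}.$$

*Step 3: large error forces large loss.*

Condition on the data, and suppose some $h$ has $E_Q(h)\ge8\epsilon$ and $\hat R(h)\le1/(32N_0)$. Because of the shuffle, each drawn tuple is uniform among tuples from distinct domains. Since $D\ge k^2$, these are at least half of all tuples. So each drawn tuple contributes a misclassified child with probability at most $2\hat R(h)$.

The expected number of sets $\mathsf R_i$ meeting $\{h\neq y\}$ is therefore at most $N/16$. By Markov's inequality, the conclusion of Step 2 fails with conditional probability at least $1/2$. So such an $h$ exists with probability at most $2\delta'$.

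Take a union bound over the at most $\log_2(2n)$ powers of two in $[\epsilon_0,1]$. On the resulting event, suppose $E_Q(h)\ge16\epsilon_0$, and choose the power of two $\epsilon$ with $8\epsilon\le E_Q(h)<16\epsilon$. Then $\hat R(h)>\epsilon/(64C_1)$. In all cases,
$$E_Q(h)\le1024\,C_1\hat R(h)+16\epsilon_0.\qquad∎$$

### A.5 Domain shifts: Proof of Theorem 2

Lemma 1 gives a symmetric weight with $w\le J:=\mu^{-\eta}$. Choose $\zeta\in(0,1/k)$ with $\eta(1/k+\zeta)\le1/\gamma$, and let $w'$ be given by Lemma 3. It satisfies the first and third conditions in (4). Wherever $w'>0$ we have $w\ge1/8$, and so
$$\Gamma g\ge g(\sigma)\ge\mu w^{1/\eta}\ge8^{1-1/\eta}\mu w'.$$
This is the second condition, and Proposition 4 applies. ∎

### A.6 Proof of Theorem 3

**Random masks.** Let the styles be their own seeds, and put $w=\Gamma g/\mu$. A random splice $\sigma$ has law $\pi^{\otimes L}$, so $\mathbb Ew=1$. The function $w$ is symmetric within each column. Hence the ratios $\omega_j$ of the martingale $\mathbb E[w\mid\mathcal F_j]$ make it a symmetric weight.

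Suppose $\kappa<1$, and choose $\theta\in(\kappa,\min\{1,k/\gamma\})$. Lemma 2 applies to $U=\sigma_j$ and $U'=\xi_j$ with $\theta_0=\kappa$. Reveal the pairs $(\sigma_j,\xi_j)$ in order. At step $j$, apply the lemma to the $j$th ratio of the martingale $\mathbb E[g(\sigma)\mid\sigma_{\le j}]$ and to $\omega_j$. Multiplying gives
$$\mathbb E\big[(g(\sigma)/\mu)^{1-\theta\lambda}w^\lambda\big]\le1.$$
Since $g\le1$, it follows that
$$\mathbb Ew^{1+\lambda}=\mathbb E\big[(g(\sigma)/\mu)w^\lambda\big]\le\mu^{-\theta\lambda}.$$
Thus Lemma 3 applies with $J=8^{1/\lambda}\mu^{-\theta}$. If $\kappa=1$, take instead $\theta=1$ and $J=1/\mu$, which bounds $w$. In either case choose $\zeta$ with $\theta(1/k+\zeta)\le1/\gamma$. Then $w'$ satisfies (4).

For two equally likely styles $\pm1$, write $f(\xi)=1+t\xi$ with $|t|\le1$, and let $\bar\xi=\frac1k\sum_a\xi^a$. Then
$$\operatorname{Ent}(1+t\bar\xi)=\sum_{i\ge1}\frac{t^{2i}\,\mathbb E\bar\xi^{2i}}{2i(2i-1)}\le\frac1k\operatorname{Ent}(1+t\xi^1),$$
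because $\mathbb E\bar\xi^{2i}\le\mathbb E\bar\xi^2=1/k$. The ratio tends to $1/k$ as $t\to0$, so $\kappa=1/k$.

**Single cuts.** Let $\pi_{\min}=\min_u\pi(u)$ and $v_j=\mathbb E[g(s^1)\mid s^1_{\le j}]$. Let $\tau$ be the first $j\ge0$ with $v_j\ge\sqrt\mu$, or $L$ if there is none. Put $\sigma=(s^1_{\le\tau},s^2_{>\tau})$ and $w=g(\sigma)/\mu$. Then $\mu w\le\Gamma g$ and $w\le1/\mu$. By optional stopping, $\mathbb Ew=\mathbb Ev_\tau/\mu=1$.

Since $v_0\le\sqrt\mu$ and $v_j\le v_{j-1}/\pi_{\min}$, we have
$$\mathbb E[w\mid s^1]=v_\tau/\mu\le\mu^{-1/2}/\pi_{\min}.$$
Either $v_\tau\ge\sqrt\mu$, or $\tau=L$ and $g(\sigma)=v_\tau$. In both cases $g(\sigma)\le v_\tau/\sqrt\mu$. Hence $\mathbb E[w\mid s^2]\le\mu^{-1/2}$. This verifies (4) with $\gamma=2$. ∎

### A.7 Lower bounds: Proof of Theorem 4

In the shortcut model, define
$$h_{\ell,t}(x)=\operatorname{sign}\Big((2t-1-\ell)x_0+\sum_{j=1}^\ell x_j\Big).$$
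This classifier errs exactly when at least $t$ of the first $\ell$ styles lie in $B$.

Let $r$ attain the maximum in (1), and take $|B|=r$. Under $P$, give each style in $B$ mass $\alpha$ and spread the remaining mass uniformly outside $B$. Under $Q$, give each style outside $B$ mass $\beta$ and spread the remainder uniformly on $B$. These laws have the required diversity. Put
$$p_1=1-(1-r\alpha)^k,\qquad p_2=1-(q-r)\beta,$$
so that $p_1=p_2^\eta$. For any fixed tuple of training style vectors, with repetitions allowed, the columns of styles are independent and each meets $B$ with probability at most $p_1$.

**(a)** If $\eta>1$, then $p_1<p_2$. Take $h=h_{L,t}$ with $t=\lceil L(p_1+p_2)/2\rceil$, and put $c_0=(p_2-p_1)^2/2$. By Hoeffding's inequality, $E_Q(h)\ge1-e^{-c_0L}$, and each tuple has a misclassified child with probability at most $e^{-c_0L}$. There are at most $e^{kcL}$ tuples of style vectors. Take $c=c_0/(k+1)$.

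**(b)** Fix an exponent $\gamma$ above the stated value. Take $\delta=1/4$, $m=D^{\lceil\gamma\rceil}$ and $L=\ell$, and let $D\to\infty$. The last two terms in (2) then sum to $D^{-\gamma+o(1)}$.

The classifier $h_{\ell,\ell}$ has error $p_2^\ell$. In each of the next three cases, take the least $\ell\ge1$ satisfying the stated inequality. By a union bound, the classifier then has zero loss with probability at least $1/2$.

- *Worst mask.* Require $D^kp_1^\ell\le1/2$. The error is $\Omega(D^{-k/\eta})$.
- *Single cut.* Here $P=Q$, we put $p_2=\pi(B)$, and every fixed splice has law $P$. Require $D^2(\ell+1)p_2^\ell\le1/2$. The error is $\Omega(1/(D^2\log D))$.
- *No mixing.* With the same laws, require $Dp_2^\ell\le1/2$. The error is $\Omega(1/D)$.

Each case contradicts (2).

*Random masks.* For a nonconstant $f>0$ with mean one, put $\bar f=\frac1k\sum_af(\xi^a)$, $I_1=\operatorname{Ent}f$ and $I_k=\operatorname{Ent}\bar f$. Since $\gamma>k/\kappa$, we can choose $f$ and $\zeta\in(0,1/2)$ with
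$$\gamma':=\frac{kI_1}{(1-2\zeta)I_k}<\gamma.$$
Set $\ell=\lceil k\log D/((1-2\zeta)I_k)\rceil$. Let $A\subset[q]^\ell$ be the set of words with a given empirical distribution, chosen to converge to $f\pi$. Take $x_0=y$ and $x_j=s_j$, and let $h$ equal $-x_0$ on $A$ and $x_0$ elsewhere. By Stirling's formula,
$$E_Q(h)=e^{-\ell I_1+o(\ell)}=D^{-\gamma'+o(1)}.$$

Call a tuple of distinct domains *exceptional* if
$$\sum_{j\le\ell}\log\bar f(\xi_j)\ge(1-\zeta)\ell I_k.$$
By Markov's inequality applied to $\prod_j\bar f(\xi_j)$, this has probability at most $e^{-(1-\zeta)\ell I_k}=o(D^{-k})$. So with probability tending to one, no training tuple is exceptional.

Now condition on a random splice of such a tuple being a given word of $A$. The columns remain independent, and the average of their laws tends to $\bar f\,\pi^{\otimes k}$. Since $\log\bar f$ is bounded, Chebyshev's inequality shows that the tuple is exceptional with conditional probability $1-o(1)$, uniformly over the word. Non-exceptional tuples therefore contribute $o(E_Q(h))$ to the expected loss.

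Tuples with a repeated domain contribute at most $(k^2/D)E_Q(h)$ in expectation. Hence $\hat R_{\rm avg}(h)/E_Q(h)\to0$ in probability, which contradicts (2).

**(c)** Write $z=yx$, so that $z_0=1$. For each training point, including each permitted child, $z_1,\dots,z_L$ are independent signs with mean $1-2\alpha$. By Hoeffding's inequality and a union bound, for small $c$ all training points satisfy $\sum_{j\ge1}z_j\ge(1-2\alpha)L/2$, except with probability $e^{-cL}$.

On this event, rescale $\vartheta$ to be a convex combination of these vectors. Then
$$\vartheta_0=1,\qquad|\vartheta_j|\le1,\qquad\sum_{j\ge1}\vartheta_j\ge(1-2\alpha)L/2.$$
At test time the $z_j$, $j\ge1$, are independent with mean $-(1-2\beta)$. So the margin $\langle\vartheta,z\rangle$ has mean at most $1-(1-2\alpha)(1-2\beta)L/2$. By Hoeffding's inequality, it is negative with probability at least $1-e^{-cL}$, for small $c$ and large $L$. ∎
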